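# Undecidability of Breakdown and Convergence for Truncated Generalized Conjugate-Gradient Methods

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Young and Jea raised the problem of finding conditions which exclude a breakdown of their truncated procedure ORTHODIR($s$), and asked whether a positive real auxiliary matrix suffices. It does not, for any $s\ge1$, although normality does. The main result is that, for large $s$, truncated orthogonalization with a fixed matrix can reproduce any given polynomial recurrence exactly. Three problems are therefore undecidable in exact arithmetic, for every sufficiently large $s$ and each for one fixed rational matrix. The first is whether ORTHODIR($s$) breaks down for some right-hand side on a given segment. The second is whether truncated ORTHORES converges superlinearly for a given right-hand side. For these two the matrix can be arbitrarily close to the identity. The third, for a matrix which is not required to be positive real, is whether the incomplete orthogonalization method produces arbitrarily small residuals or diverges.

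## 1. INTRODUCTION

We study iterative methods with bounded storage for the system

$$Au=b, \tag{1.1}$$

in which the real matrix $A$ of order $N$ is nonsingular and nonsymmetric. Young and Jea [14] gave three generalizations of the conjugate-gradient method for (1.1), named ORTHODIR, ORTHOMIN, and ORTHORES. Each depends on an auxiliary matrix $Z$. Their idealized forms store all previous vectors. They terminate with the solution if $Z$ and $ZA$ are positive real (PR), that is, have positive definite symmetric parts. Their truncated forms store a fixed number of vectors.

Truncated ORTHOMIN with $Z=A^T$ converges whenever $A$ is PR [5]. No comparable result was found for the other two procedures. Young and Jea [14, Sec. 3] reported breakdowns of ORTHODIR($s$) found by Schultz and Elman. They pointed out that necessary or sufficient conditions against breakdown were lacking, and left open whether it is enough for $Z$ to be PR.

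Faber and Manteuffel [6] later characterized the matrices for which truncation loses nothing. Chronopoulos and Kincaid [3] proved convergence for restarted and modified forms of ORTHODIR. The unmodified truncated procedure has remained poorly understood; see the remarks in [13]. The underlying orthogonalization is also used in Saad's incomplete orthogonalization method (IOM) [12] and in sketched GMRES [10].

Our purpose is to show that there is a logical obstacle to a complete theory. For large $s$, truncated orthogonalization can carry out an arbitrary computation. The matrix supplies the program, and the right-hand side supplies the input.

The closest earlier result in spirit is that of Greenbaum, Pták, and Strakoš [8], who prescribe the finitely many residual norms of GMRES by a choice of the system. Here one matrix determines infinitely many steps for infinitely many right-hand sides. For the long-time behavior of restarted methods, see Colbrook, Stepaniants, and Townsend [4]. Universal computation is known in other dynamical systems [1, 2, 7], but we know of no previous instance among Krylov methods.

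The results are stated in Sec. 2. In Sec. 3 we settle the question about PR matrices $Z$ and give a sufficient condition against breakdown. The main construction occupies Secs. 4 and 5. In Sec. 6 we encode a counter machine in a polynomial recurrence, and in Sec. 7 we complete the proofs.

## 2. THE TRUNCATED PROCEDURES

Arithmetic is exact throughout, and $u^{(0)}=0$. Norms are Euclidean unless stated otherwise. Given a matrix $B$, a vector $v_0$, and $s\ge1$, define the *truncated sequence* by

$$v_{n+1}=(I-\Pi_n)Bv_n. \tag{2.1}$$

Here $\Pi_n$ is the orthogonal projector onto the *window* $\mathrm{Sp}\{v_{n-s+1},\dots,v_n\}$, with negative indices omitted. Vectors whose indices differ by at most $s$ are orthogonal. Replacing $B$ by the variable $x$ in the recurrence gives monic polynomials $p_n$ with $v_n=p_n(B)v_0$. Adding a multiple of $I$ to $B$ does not change the vectors.

**ORTHODIR($s$).** If $ZA$ is symmetric and positive definite (SPD), the directions $q^{(n)}$ form the truncated sequence of $A$ and $b$ in the inner product $(ZA\,\cdot,\cdot)$. A *breakdown* occurs if $q^{(n)}=0$ while $r^{(n)}=b-Au^{(n)}\ne0$. For $Z=A^T$ and $A=I+\epsilon B$, the formulas of [14] become

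$$v_0=Ab,\qquad Aq^{(n)}=\epsilon^nv_n,\qquad r^{(n+1)}=r^{(n)}-\frac{(r^{(n)},v_n)}{(v_n,v_n)}v_n. \tag{2.2}$$

**ORTHORES($s-1$).** For $Z=I$ the residuals satisfy

$$r^{(n+1)}=-\frac{Ar^{(n)}-\sum_i\sigma_{n+1,i}r^{(i)}}{\sum_i\sigma_{n+1,i}},\qquad \sigma_{n+1,i}=\frac{(Ar^{(n)},r^{(i)})}{(r^{(i)},r^{(i)})}, \tag{2.3}$$

where $n-s+1\le i\le n$. The formulas of [14] also divide by $\sigma_{n+1,n}$.

**IOM($s$).** This method has the same iterates as (2.3), but passes over steps at which the iterate does not exist. If $A=\sigma I+B$ and $v_0=b$, the $n$th iterate exists when $p_n(-\sigma)\ne0$, and then

$$r^{(n)}=v_n/p_n(-\sigma). \tag{2.4}$$

There are an integer $s_0$ and a nonrecursive set $\mathcal H$ of positive integers for which the following three theorems hold.

**THEOREM 2.1.** *Let $s\ge s_0$ and $0<\eta<1$. There are a rational matrix $A$ with $\|A-I\|<\eta$ and rational vectors $b',b''$ with the following property. No algorithm can decide, given rationals $\tau_1<\tau_2$, whether ORTHODIR($s$) with $Z=A^T$ breaks down for $b=b'+\tau b''$ for some real $\tau\in[\tau_1,\tau_2]$.*

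**THEOREM 2.2.** *Let $s\ge s_0$ and $0<\eta<1$. There are a rational matrix $A$ with $\|A-I\|<\eta$, rational vectors $b',b''$, and a number $\rho_0>0$ with the following property. For each positive integer $M$, ORTHORES($s-1$) with $Z=I$ and $b=b'+10^{-M}b''$ converges without breakdown. Its convergence factor $\limsup\|r^{(n)}\|^{1/n}$ is zero if $M\in\mathcal H$, and is at least $\rho_0$ otherwise.*

**THEOREM 2.3.** *Let $s\ge s_0$. There are a nonsingular rational matrix $A$ and rational vectors $b',b''$ with the following property. For each positive integer $M$, IOM($s$) with $b=b'+10^{-M}b''$ has infinitely many iterates. Over these iterates, $\inf\|r^{(n)}\|=0$ if $M\in\mathcal H$, and $\|r^{(n)}\|\to\infty$ otherwise.*

In Theorems 2.1 and 2.2 both $Z$ and $ZA$ are PR, as required in [14]. We do not obtain Theorem 2.3 for PR matrices. The integer $s_0$ is large, and no undecidability is claimed for small $s$. For breakdown with a single right-hand side we prove only a hardness result, Corollary 7.1.

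## 3. TWO ELEMENTARY RESULTS ON BREAKDOWN

**THEOREM 3.1.** *For each $s\ge1$ there are matrices $A$ of order $s+2$, arbitrarily close to $I$, for which ORTHODIR($s$) with $Z=A^T$ breaks down for some $b$.*

*Proof.* Let $e_0,\dots,e_{s+1}$ be orthonormal, and put

$$Be_j=e_{j+1}\quad(j<s),\qquad Be_s=e_{s+1}+e_0,\qquad Be_{s+1}=-e_1.$$

Starting from $v_0=e_0$, we get $v_j=e_j$ for $j\le s$, then $v_{s+1}=e_{s+1}+e_0$ and $v_{s+2}=0$. Let $A=I+\epsilon B$ with $\epsilon\neq0$ small, and let

$$b=A^{-1}e_0=\sum_{j=0}^{s+1}(-\epsilon)^jv_j.$$

By (2.2), $r^{(s+2)}=\frac12(-\epsilon)^{s+1}(e_{s+1}-e_0)\ne0$. ∎

**THEOREM 3.2.** *Suppose that $ZA$ is SPD and that $A$ is normal in the inner product $(ZA\,\cdot,\cdot)$. Then ORTHODIR($s$) does not break down for any $s\ge1$ or any $b$.*

*Proof.* We use that inner product, and write $A^*$ for the adjoint. Let $q^{(n)}$ be the first zero direction, and let $w_0,\dots,w_{n-1}$ be the earlier directions, normalized. Put $h_{ij}=\langle Aw_j,w_i\rangle$ for $j-s+1\le i\le j+1$, and $h_{ij}=0$ otherwise. Any $s+1$ consecutive $w_j$ are orthonormal. Hence

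$$\sum_ih_{ij}^2=\|Aw_j\|^2,\qquad \sum_jh_{ij}^2\le\|A^*w_i\|^2=\|Aw_i\|^2,$$

the inequality being Bessel's. Summing over $0\le i,j<n$ shows that equality holds in every row.

For $i=0$ this gives $A^*w_0=\pi(A)w_0$ for a polynomial $\pi$ of degree less than $s$. By normality, $A^*=\pi(A)$ on the Krylov space of $w_0$. If $w_0,\dots,w_j$ are mutually orthogonal, then

$$\langle Aw_j,w_i\rangle=\langle w_j,\pi(A)w_i\rangle=0\qquad(i\le j-s).$$

By induction the procedure coincides with idealized ORTHODIR. For that procedure $q^{(n)}=0$ implies $r^{(n)}=0$ [14, Sec. 3]. ∎

## 4. SIMULATION OF A QUADRATIC RECURRENCE

Let $p\ge2$. Let $\Phi:\mathbb R^p\to\mathbb R^p$ be a homogeneous quadratic map, written as $\Phi(z)=\tilde\Phi(z\otimes z)$ with $\tilde\Phi$ linear. Let $\psi(z)=(\psi,z)$ be a nonzero linear form. Both are assumed rational. We consider

$$z_{k+1}=\Phi(z_k),\qquad \psi(z_0)\ne0, \tag{4.1}$$

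up to and including the first $k$, if any, with $\psi(z_k)=0$.

Put $C(t)=t/(1+\|t\|^2)$. For each $k$ define $\lambda$ and $t^1$ by

$$\begin{aligned}
\lambda&=\psi(z_0)/\|z_0\|^2,& t^1&=0 &&(k=0),\\
\lambda&=0,& t^1&=\frac{z_{k-1}\otimes z_{k-1}}{\psi(z_{k-1})^2+\|z_{k-1}\|^2}&&(k\ge1),
\end{aligned}$$

and then put

$$t^2=\tilde\Phi C(t^1),\quad t^3=C(t^2+\lambda z_0),\quad \theta_k=\psi(C(t^3)),\quad t^4=(\theta_k,C(t^3)). \tag{4.2}$$

Thus $t^4$ is a nonzero multiple of $(\psi(z_k),z_k)$. The components of $t^\rho$ are indexed by

$$I_1=\{1,\dots,p\}^2,\qquad I_2=I_3=\{1,\dots,p\},\qquad I_4=\{0,\dots,p\}.$$

Let $S_k=\psi(z_0)\theta_0\cdots\theta_{k-1}$.

**THEOREM 4.1.** *For every $s$ exceeding a bound that depends only on $p$, there are a rational matrix $B$, a rational linear map $X_0$, integers $n_0,P$, and distinct coordinate vectors $e_1,\beta,\beta'$, all independent of $z_0$, such that the truncated sequence with $v_0=X_0(z_0)$ has the following properties.*

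(a) *Some $v_n$ vanishes if and only if some $\psi(z_k)$ vanishes.*

(b) *We have $v_{n_0+kP}=S_ke_1$, and $\|v_{n_0+kP+j}\|=O(|S_k|)$ for $0\le j<P$, uniformly in $k$.*

(c) *The $v_n$ which are not orthogonal to both $\beta$ and $\beta'$ are alternately multiples of $\beta$ and of $\beta+\beta'$, beginning with $\beta$.*

The sequence will run repeatedly along a path of coordinate vectors. At four places on the path, called *registers*, it acquires extra components with amplitudes $t^1,\dots,t^4$. Each register obtains its amplitudes from the projection in (2.1) onto the preceding register, which is still in the window. In the fourth register the main path ends, and one of the extra components restarts it.

### The Coordinates

Put

$$\ell=4p^2+1,\qquad m=\lfloor s/20\rfloor,\qquad P=64m,\qquad P'=P-\ell-1,\qquad n_0=\ell+3.$$

The orthonormal basis consists of *path vectors* $e_1,\dots,e_{P'}$ and *input vectors* $\xi_j^i$, where $0\le j\le\ell+2$ and $1\le i\le p$. Write $X_j(z)=\sum_iz_i\xi_j^i$.

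*Period* $k$ consists of the indices $n=n_0+kP+\nu-1$ with $1\le\nu\le P$. We call $\nu$ the *position*, and associate $e_\nu$ with it when $\nu\le P'$. The positions are divided into 64 blocks of length $m$. The first $n_0$ indices are regarded as the end of a block 0.

Table 1 names certain strings of consecutive path vectors. In addition we put $c^4_{-1}=e_{P'}$. The strings in the table avoid the first 20 positions and the last position of each block, and are separated by unnamed vectors. This is possible for large $m$. We also take $m>\ell+21$.

**TABLE 1. Named strings**

| String | Range | Block |
|---|---|---|
| $c^\rho_{-1},\dots,c^\rho_{\ell+1}$ | $\rho=1,2,3$ | $16\rho$ |
| $f^{\rho i}_0,\dots,f^{\rho i}_{\ell+1}$ | $\rho=1,\dots,4$; $i\in I_\rho$ | $16\rho-21\pmod{64}$ |
| $g^i_1,\dots,g^i_{\ell+1}$ | $i\in I_4$ | 38 |
| $a^i,\bar a^i$ | $i\in I_4$ | 60 |
| $y,\bar y$ | | 19 |
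| $\alpha$ and, separately, $\alpha'$ | | 14 |
| $\beta$ | | 2 |
| $\beta'$ | | 24 |

Put $h^i_j=f^{4i}_j-g^i_j$.

The *opening targets* of register $\rho$ are the vectors $f_0^{\rho i}$. For $\rho\le3$, its *closing targets* are the vectors $f_{\ell+1}^{\rho i}$. To the targets $o$ of each register assign distinct odd integers $j(o)\in[1,\ell-2]$; there are $2p^2$ such integers. For a target $o$ with superscripts $\rho,i$, and with $j=j(o)$, define

$$D_o=\begin{cases}
h_j^{i_2},&\rho=1,\ i=(i_1,i_2),\\
\sum_{i'\in I_1}\tilde\Phi_{ii'}f_j^{1i'},&\rho=2,\\
f_j^{2i}+\xi_j^i,&\rho=3,\\
f_j^{3i},&\rho=4,\ i\ge1,\\
\sum_{i'}\psi_{i'}f_j^{3i'},&\rho=4,\ i=0.
\end{cases}$$

### The Matrix

Each path vector $e$ has an *attachment* $d(e)$ and a *feedback* $\kappa(e)$. The nonzero attachments are as follows.

- $d(c^\rho_{-1})=\sum D_o$, summed over the opening targets of register $\rho$.
- $d(c^\rho_\ell)=-\sum D_o$, summed over its closing targets, for $\rho\le3$.
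- $d(g^{i_1}_{j(o)+1})=o$ for each target $o$ of register 1 with $i=(i_1,i_2)$.
- $d(g^i_\ell)=a^i$ and $d(f^{40}_\ell)=y$.
- $d(\alpha)=X_0(\psi)$, $d(\alpha')=X_{\ell+1}(\psi)$, and $d(\beta')=\beta$.

Write $\hat e=e+d(e)$. The nonzero feedbacks are as follows.

- $\kappa(c^{\rho-1}_{j(o)})=-o$ for each target $o$ of register $\rho=2,3,4$.
- $\kappa(c^2_{-1})=\hat\alpha$ and $\kappa(c^2_\ell)=-\hat\alpha'$.
- $\kappa(f_0^{4i})=-g_1^i$, $\kappa(f_\ell^{4i})=g^i_{\ell+1}$, and $\kappa(a^i)=-f^{4i}_{\ell+1}$.
- $\kappa(g^0_{\ell-1})=y$, $\kappa(g^0_\ell)=-\bar y$, and $\kappa(y)=-e_1$.

The attachments involve no cycle of dependence, so the $\hat e_\nu$ and the $\xi_j^i$ form a basis. With $\hat e_{P'+1}=0$, define

$$B\hat e_\nu=\hat e_{\nu+1}+\kappa(e_\nu),\qquad BX_j(z)=\begin{cases}X_{j+1}(z),&j\le\ell+1,\\ \psi(z)e_1,&j=\ell+2.\end{cases} \tag{4.3}$$

Substitution in (4.3) gives

$$\begin{aligned}
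Bf_0^{4i}&=h_1^i,\\
Bh^i_j&=h^i_{j+1}-d(g^i_{j+1})+Bd(g^i_j)\qquad(1\le j<\ell),\\
Bh^i_\ell&=\bar a^i\quad(i\ge1),\qquad Bh^0_\ell=\bar a^0+e_1.
\end{aligned} \tag{4.4}$$

For example, the last identity is the difference of

$$Bf^{40}_\ell=f^{40}_{\ell+1}+g^0_{\ell+1}-\bar y+e_1\quad\text{and}\quad Bg^0_\ell=g^0_{\ell+1}-\bar y-\bar a^0+f^{40}_{\ell+1}.$$

### Proof of Theorem 4.1

Clearly $v_j=X_j(z_0)$ for $j<n_0$, and $v_{n_0}=S_0e_1$. We write down the remaining vectors and then verify (2.1).

In period $k$ define, for $0\le j\le\ell$,

$$w_j^\rho=c_j^\rho+\sum_it_i^\rho f_j^{\rho i}\quad(\rho=1,3),\qquad w_j^2=c_j^2+\sum_it^2_if_j^{2i}+\lambda X_j(z_0),$$

$$w_0^4=\sum_it_i^4f_0^{4i},\qquad w_j^4=\sum_it_i^4h_j^i\quad(j\ge1).$$

Let $w_j^0$ denote the vector $w_j^4$ of the preceding period. For a target $o$ of register $\rho$, with superscript $i$ and $j=j(o)$, put

$$\mu_o=(D_o,w_j^{\rho-1})/\|w_j^{\rho-1}\|^2.$$

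When $\rho=1$ and $k=0$, all terms containing $\mu_o$ are taken to be zero. The essential identity is

$$\mu_oBw_j^{\rho-1}=\mu_ow_{j+1}^{\rho-1}-t_i^\rho\,o. \tag{4.5}$$

For $\rho\ge2$ it holds because $Bw_j^{\rho-1}=w_{j+1}^{\rho-1}-o$ and, by (4.2), $\mu_o=t_i^\rho$. In the case $\rho=3$ we use that one of $t^2$ and $\lambda$ is zero. For $\rho=1$, let $t$ be the vector $t^4$ of the preceding period. Since $j$ is odd and at most $\ell-2$, (4.4) gives $Bw_j^0=w^0_{j+1}-t_{i_1}o$. Also $\mu_o=t_{i_2}/\|t\|^2$, and $t_{i_1}t_{i_2}/\|t\|^2=t^1_i$.

We claim that the vector at position $\nu$, divided by $S_k$, is $\hat e_\nu$, with the exceptions in Table 2. The sums there run over targets of register $\rho$.

**TABLE 2. Exceptional vectors of a period, divided by $S_k$**

| Position | Vector |
|---|---|
| $\alpha$ | $\hat\alpha-\lambda X_0(z_0)$ |
| $\alpha'$ | $\hat\alpha'-\lambda X_{\ell+1}(z_0)$ |
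| $c^\rho_{-1}$ | $\hat c^\rho_{-1}-\sum_{\rm opening}\mu_ow^{\rho-1}_{j(o)}$ |
| $c_j^\rho$, $0\le j<\ell$, $\rho\le3$ | $w_j^\rho$ |
| $c^\rho_\ell$, $\rho\le3$ | $w^\rho_\ell+d(c^\rho_\ell)+\sum_{\rm closing}\mu_ow^{\rho-1}_{j(o)}$ |
| $P'+1+j$, $0\le j\le\ell$ | $w_j^4$ |

*Orthogonality.* No coordinate occurs in two of these vectors from the same block. The coordinates that occur in more than one block are listed below, with block numbers taken modulo 64 except for the initial block 0.

| Coordinate | Possible blocks |
|---|---|
| $f^{\rho i}_j$, other than targets of register 1 | $16\rho-21,\ 16\rho,\ 16\rho+16$ |
| targets of register 1 | 59, 16, 38 |
| $g^i_j$ | 38, 64, 16 |
| $c^\rho_j$ | $16\rho,\ 16\rho+16$ |
| $a^i$ | 38, 60 |
| $y$ | 19, 43 |
| $\beta$ | 2, 24 |
| $\xi^i_j$ | 0, 14, 32, 48 |

Occurrences at least 21 blocks apart have indices differing by more than $s$, because the later one is not among the first 20 positions of its block. The only closer pairs of blocks are $(16\rho,16\rho+16)$, $(0,14)$, and $(14,32)$.

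For the first kind of pair, orthogonality follows from $D_o-\mu_ow_{j(o)}\perp w_{j(o)}$. The other two pairs share coordinates only when $k=0$, and then $X_j(\psi)-\lambda X_j(z_0)\perp X_j(z_0)$. Thus each claimed vector is orthogonal to its $s$ predecessors.

*The recurrence.* It remains to show that $B$ maps each claimed vector to the next one, modulo the window. The window contains all earlier vectors of the current block and of the 19 preceding blocks.

1. At a nonexceptional position, use (4.3). Each feedback there is, up to sign, a vector produced at most 19 blocks earlier.

2. At $\alpha$ and $\alpha'$, the extra terms in the image are $-\lambda X_1(z_0)$ and $-\lambda X_{\ell+2}(z_0)$. They are in the window if $k=0$, and vanish otherwise.

3. At $c^\rho_{-1}$, (4.5) shows that the image is
$$c_0^\rho+\sum_it_i^\rho f_0^{\rho i}+\kappa(c^\rho_{-1})$$
modulo the window, where $c_0^4=0$. For $\rho=2$, the feedback $\hat\alpha$ equals $\lambda X_0(z_0)$ modulo the vector at $\alpha$. In every case we obtain $w_0^\rho$.

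4. For $\rho\le3$ and $0\le j<\ell$, we have $Bw_j^\rho=w^\rho_{j+1}+d(c^\rho_{j+1})+\kappa(c_j^\rho)$. A nonzero feedback here is, up to sign, a target produced five blocks earlier. When $j=\ell-1$, the closing sum in Table 2 also lies in the window.

5. At $c^\rho_\ell$, the terms $-t_i^\rho o$ from (4.5) cancel the terms $t_i^\rho f^{\rho i}_{\ell+1}$. For $\rho=2$ there remains $\lambda X_{\ell+1}(z_0)-\hat\alpha'$, which is in the window. We obtain $c^\rho_{\ell+1}$.

6. In the fourth register, use (4.4). The terms $d(g^i_{j+1})$ and $Bd(g^i_j)$ with $j<\ell$, and the terms $\bar a^i$, are zero or were produced in blocks 59 and 60. Hence $w_j^4$ is followed by $w^4_{j+1}$, and $w_\ell^4$ by $t_0^4e_1=\theta_ke_1$.

This proves the claim. A zero vector arises exactly when $\theta_k=0$, which is equivalent to $\psi(z_k)=0$. This gives (a). The vectors $t^\rho$ are bounded and $\|\mu_ow_{j(o)}\|\le\|D_o\|$, which gives (b). Statement (c) is read off from the vectors. ∎

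## 5. THE RESIDUAL POLYNOMIALS

To use (2.4), we need the polynomials as well as the vectors. Put $\phi_k=p_{n_0+kP}/S_k$, so that $\phi_0=x^{n_0}/\psi(z_0)$.

**LEMMA 5.1.** *There is a monic polynomial $\chi$ of degree $P$, with $\chi(0)=0$ and independent of $z_0$ and of the coefficients of $\Phi$ and $\psi$, such that*

$$\phi_{k+1}=(1+\chi/\theta_k)\,\phi_k\qquad\text{when }\theta_k\ne0. \tag{5.1}$$

*Suppose also that the norms $\|t^4\|$ are bounded away from zero. Then, for $k\ge1$, each $p_n/S_k$ in period $k$ has the form $\pi\phi_k+\pi'\phi_{k-1}$, where $\pi,\pi'$ are polynomials of bounded degree with bounded coefficients.*

*Proof.* Every feedback $\kappa(e_\nu)$ is a multiple of some $\hat e_{\nu'}$ with $\nu'<\nu$. We can therefore define polynomials $\pi_\nu$, and a linear map $\Lambda$ on the span of the $\hat e_\nu$, by

$$\pi_1=1,\qquad \Lambda(\hat e_\nu)=\pi_\nu,\qquad \pi_{\nu+1}=x\pi_\nu-\Lambda(\kappa(e_\nu)).$$

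Then $\Lambda(Bw)=x\Lambda(w)$ for $w\in\mathrm{Sp}\{\hat e_1,\dots,\hat e_{P'-1}\}$. Put $\chi=x^{\ell+1}\pi_{P'+1}$.

Write $[w]$ for the polynomial belonging to the most recent occurrence of a normalized vector $w$. These polynomials obey the recurrences in steps 1–6, with $x$ in place of $B$. At position $\nu\le P'$, write the polynomial as $\pi_\nu\phi_k$ plus an extra term. By (4.5),

$$\mu_o\bigl([w^{\rho-1}_{j(o)+1}]-x[w^{\rho-1}_{j(o)}]\bigr)=t_i^\rho[o].$$

Hence the opening of register $\rho$ creates the extra term $\sum_it_i^\rho[f_0^{\rho i}]$.

For $\rho\le3$, this term is multiplied by $x$ at each later step. Since $[f^{\rho i}_{\ell+1}]=x^{\ell+1}[f_0^{\rho i}]$, it is removed exactly in step 5. Likewise, $\alpha$ and $\alpha'$ carry the extra terms $-\lambda$ and $-\lambda x^{\ell+1}$. Step 2 removes these from the following positions, and their two contributions to register 2 cancel. Thus there is no extra term at any nonexceptional position.

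In the fourth register, only nonexceptional vectors of the current period are subtracted after the opening. Consequently

$$[w_j^4]=\bigl(x^j\pi_{P'+1}+\Lambda(w_j^4)\bigr)\phi_k.$$

One more step gives $\theta_k\phi_{k+1}=(\chi+\theta_k)\phi_k$, which is (5.1).

For the last assertion, the $t_i^\rho$ are bounded, and under the added hypothesis so are the $\mu_o$. Only register 1 refers to the preceding period. It does so through the polynomials $[w_j^4]$ and $[f_j^{1i}]$ of that period, which are multiples of $\phi_{k-1}$ of the required form. ∎

## 6. POLYNOMIAL RECURRENCES AND COUNTER MACHINES

A counter machine has finitely many states and finitely many nonnegative integer counters. Each step depends on the state and on which counters are zero, and changes each counter by at most one.

There is a counter machine for which the set $\mathcal H$ of positive integers $M$ leading to a halt is nonrecursive [9]. Here $M$ is the initial value of the first counter, and the other counters start at zero. We may assume that the machine empties its first counter before halting, and remains unchanged afterward.

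The next lemma uses two alternating phases, one for computing and one for copying. This device is due to Branicky [1], and is used for polynomial differential equations in [7]. We give a proof because we need discrete time, rational data, and bounded orbits.

**LEMMA 6.1.** *There are a polynomial map $F$ with rational coefficients, rational vectors $x',x''$, and three coordinates $h,\gamma,\varepsilon$ with the following properties. For $M\ge1$ and $0.9\le\vartheta\le1.1$, the orbit of $x'+10^{-M}\vartheta x''$ under $F$ stays in a bounded set independent of $M$ and $\vartheta$. Along the orbit,*

$$-0.001\le h_n\le1.001,\qquad 0<\gamma_n\le1.2,\qquad 0<\varepsilon_n\le0.001,\qquad\varepsilon_n\to0.$$

*If $M\notin\mathcal H$, then $|h_n|\le0.001$ for all $n$. If $M\in\mathcal H$, then $h_n\to1$, and $|\gamma_n-\vartheta|\le0.02$ for all large $n$.*

*Proof.* We first construct a clock. With $\mathrm i=\sqrt{-1}$, let

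$$\varepsilon_0=\tfrac12,\quad \varepsilon_{n+1}=\varepsilon_n-\varepsilon_n^2,\qquad \zeta_0=1,\quad\zeta_{n+1}=(1+\mathrm i\varepsilon_n)\zeta_n.$$

Then $n\varepsilon_n\to1$ and $\sum\varepsilon_n^2=\frac12$. Hence $1\le|\zeta_n|<1.3$, and the argument of $\zeta_n$ increases by amounts asymptotic to $1/n$. The identity

$$\frac{\zeta_{n+1}}{\varepsilon_{n+1}}-\frac{\zeta_n}{\varepsilon_n}=\frac{(1+\mathrm i)\zeta_n}{1-\varepsilon_n}$$

gives $\sum_{k<n}(1+\mathrm i)\zeta_k=n\zeta_n+o(n)$.

Define two gates $G^\pm_n\in(0,1)$ by $G_0^\pm=\frac12$ and

$$G^\pm_{n+1}=G_n^\pm+\mu_n^\pm G_n^\pm(1-G_n^\pm),\qquad \mu_n^\pm=\tfrac1{100}\left(\pm\operatorname{Re}[(1+\mathrm i)\zeta_n]-\tfrac12\right).$$

The increment of $\log[G^\pm/(1-G^\pm)]$ differs from $\mu^\pm_n$ by at most $(\mu^\pm_n)^2<0.0006$. For large $n$ it follows that

$$\begin{aligned}
G_n^\pm&\le e^{-n/1000}&&\text{if }\pm\operatorname{Re}\zeta_n\le\tfrac14,\\
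1-G_n^\pm&\le e^{-n/1000}&&\text{if }\pm\operatorname{Re}\zeta_n\ge\tfrac34.
\end{aligned} \tag{6.1}$$

A *cycle* consists of a half revolution with $\operatorname{Re}\zeta_n>0$, followed by one with $\operatorname{Re}\zeta_n\le0$. We start the recurrence with the clock values at the beginning $n_1$ of a late cycle. These values are rational. Let $n_j$ be the beginning of the $j$th cycle from then on.

Encode the counter values $C_i$ by the vector $\Gamma=(10^{-C_i})$. Encode the state by a vector $a$ with one entry 1 and the others 0, and the zero tests by a vector $\omega$ of zeros and ones. By interpolation, there is a rational polynomial map $T(\Gamma,a,\omega)$ which gives the next pair $(\Gamma,a)$. It can be chosen to multiply each $\Gamma_i$ by a polynomial in $(a,\omega)$, with its other components depending only on $(a,\omega)$.

Let $H(t)=3t^2-2t^3$, applied componentwise. It maps $[-\frac15,\frac65]$ into $[0,1]$. Within distance $\frac15$ of 0 or 1, it reduces the distance to that point by a factor of at most 0.7. We introduce a buffer $(\tilde\Gamma,\tilde a)$ and make the simultaneous updates

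$$\begin{aligned}
(\tilde\Gamma,\tilde a)&\leftarrow(1-G^+)(\tilde\Gamma,\tilde a)+G^+\,T(\Gamma,a,\omega),\\
(\Gamma,a,\omega)&\leftarrow(1-G^-)(\Gamma,H(a),H(\omega))+G^-(\tilde\Gamma,\tilde a,\tilde\Gamma).
\end{aligned} \tag{6.2}$$

The clock and (6.2) define $F$. Initially the variables encode the starting configuration, except that $\Gamma_1=10^{-M}\vartheta$. The buffer initially equals $(\Gamma,a)$.

We claim that the following hold at time $n_j$, for the configuration reached after $j-1$ machine steps.

- The entries of $a$ and $\omega$ have errors at most $\delta_j=K e^{-cn_j}$, for fixed $K,c>0$.
- Each factor $10^{C_i}\Gamma_i$ is within 1% of its initial value.
- We have $\frac12\le\tilde\Gamma_i/\Gamma_i\le2$, and $\tilde a$ has errors at most 0.001.

In the induction, errors in $\Gamma$ and $\tilde\Gamma$ are measured relative to their sizes. During a cycle, $\tilde\Gamma_i/\Gamma_i$ stays between $1/20$ and 20, and the entries of $a,\omega$ stay in $[-\frac15,\frac65]$. A gate satisfying the first line of (6.1) therefore causes a total change of $O(e^{-n_j/1000})$. We take $c\le1/1000$.

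In the first half of the cycle $G^-$ is such a gate. Thus $T(\Gamma,a,\omega)$ represents the next configuration, with the current factors $10^{C_i}\Gamma_i$, to within $O(\delta_j)$. The buffer moves toward this value by convex combinations. At some step the second line of (6.1) applies to $G^+$, and from then on the buffer has error $O(\delta_j)$.

In the second half $G^+$ is small, so the buffer keeps this accuracy. At some step the second line of (6.1) applies to $G^-$. From then on $\Gamma$ has error $O(\delta_j)$, and $a,\omega$ are within $\frac15$ of the new bits. For $\omega$ this holds because $\tilde\Gamma_i$ is within 0.12 of 1 when the counter is zero, and is at most 0.12 otherwise.

The second half ends with a number of steps at least proportional to $n_j$ in which both gates are small. During these steps $H$ reduces the errors of $a,\omega$ to an exponentially small size, by a bound that does not involve $\delta_j$. Since $n_{j+1}/n_j$ is bounded, these errors are at most $\delta_{j+1}$ for suitable $K,c$. Finally, $\sum\delta_j$ can be made arbitrarily small by increasing $n_1$, independently of $M$ and $\vartheta$. This completes the induction.

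Let $\gamma=\Gamma_1$, and let $h$ be the entry of $a$ for the halting state. The corresponding buffer entry stays within $O(\sum\delta_j)$ of $[0,1]$. It stays within that distance of 0 if the machine never halts, and tends to 1 if it halts. Each new value of $h$ is a convex combination of $H(h)$ and this entry, which gives the assertions about $h$. Those about $\gamma$ follow from the induction, since $C_1=0$ after a halt. ∎

## 7. APPLICATION TO ORTHODIR, ORTHORES, AND IOM

### Reduction to a Quadratic Recurrence

Let $x_{n+1}=F(x_n)$ be a rational polynomial recurrence in $\mathbb R^d$ of degree at most $2^L$, where $L\ge1$. Let $Y_n$ be one of its coordinates, with $Y_0\neq0$. Fix a rational $\delta\ne0$, and put

$$\mathbb R^p=V_0\oplus\dots\oplus V_{L-1},\qquad V_i=(\mathbb R^{d+1})^{\otimes2^i}.$$

For $i<L-1$, let $\Phi$ send the component $z\in V_i$ to $z\otimes z\in V_{i+1}$. For $i=L-1$, let it send $z$ to a linear image of $z\otimes z$ in $V_0$. The entries of $(1,\delta x)^{\otimes2^L}$ include all monomials in $\delta x$ of degree at most $2^L$. So this linear map can be chosen to give

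$$z_{Ln+i}=(1,\delta x_n)^{\otimes2^i}\in V_i.$$

Choose $\psi$ so that

$$\psi(z_{Ln})=\delta Y_n,\qquad\psi(z_{Ln+i})=\delta\quad(0<i<L). \tag{7.1}$$

Theorem 4.1 thus applies to every rational polynomial recurrence.

If the orbits lie in a fixed bounded set, then $\|z_k\|=1+O(\delta)$ and $\psi(z_k)=O(\delta)$. For $k\geq1$, the vectors $t^2$, $t^3$, and $C(t^3)$ are then $z_k$ multiplied by $\frac12$, $\frac25$, and $\frac{10}{29}$, each factor with error $O(\delta)$. Hence

$$\theta_0=O(\delta^2),\qquad \theta_k=\left(\tfrac{10}{29}+O(\delta)\right)\psi(z_k)\quad(k\ge1). \tag{7.2}$$

We use two recurrences below, and take $s_0$ large enough for both.

### Proof of Theorem 2.1

Let $B$ be given by Theorem 4.1, and put $A=I+\epsilon B$ and $b=A^{-1}X_0(z_0)$. By (4.3),

$$(b,\beta')=\psi(z_0)(-\epsilon)^{n_0}\bigl((I+\epsilon B)^{-1}e_1,\beta'\bigr).$$

The last factor is a rational function of $\epsilon$. It is not identically zero, since (4.3) places $\hat\beta'=\beta+\beta'$ in the Krylov space of $e_1$. Choose a rational $\epsilon>0$ for which it is nonzero and $\epsilon\|B\|<\eta$.

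Consider the component of the residual in $\mathrm{Sp}\{\beta,\beta'\}$. By (2.2) and Theorem 4.1(c), it is projected alternately onto the lines perpendicular to $\beta$ and to $\beta+\beta'$. The first projection is nonzero, and each later one divides its norm by $\sqrt2$. So the residual never vanishes. By Theorem 4.1(a) and (7.1),

$$\text{ORTHODIR}(s)\text{ breaks down}\iff Y_n=0\text{ for some }n. \tag{7.3}$$

Now add to the recurrence of Lemma 6.1 the coordinate

$$Y_0=1,\qquad Y_{n+1}=1-h_n\gamma_n,$$

and take $\delta=1$. The vector $b$ is a rational affine function of $\tau=10^{-M}\vartheta$. Let $\vartheta$ range over $[0.9,1.1]$.

If $M\notin\mathcal H$, then $Y_n>0$ for all $n$ and $\vartheta$. If $M\in\mathcal H$, then for large $n$ the polynomial $\vartheta\mapsto Y_n$ is positive at 0.9 and negative at 1.1, and so has a zero between them. By (7.3), an algorithm for the stated problem would decide membership in $\mathcal H$. ∎

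The construction leading to (7.3) is effective. This has the following consequence for single systems.

**COROLLARY 7.1.** *Suppose that an algorithm decides breakdown of ORTHODIR($s$) with $Z=A^T$, given $s$, a rational PR matrix $A$, and a rational $b$. Then one can decide whether a given coordinate of a rational polynomial recurrence with rational initial values ever vanishes. In particular, one can decide the Skolem problem [11], which is the case of linear recurrences.*

### Proof of Theorem 2.2

Add instead the coordinate

$$Y_0=1,\qquad Y_{n+1}=(1-h_n)^2+\varepsilon_n,$$

and take $\vartheta=1$. Then $0<Y_n\le1.01$. If $M\notin\mathcal H$, then $Y_n\ge0.99$ for all $n$. If $M\in\mathcal H$, then $Y_n\to0$. For small $|\delta|$, of either sign, (7.1) and (7.2) give the following for $k\ge1$:

$$\begin{aligned}
&0<\theta_k/\delta\le0.36&&\text{for every }M,\\
&\theta_k/\delta\ge0.33&&\text{if }M\notin\mathcal H,\\
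&\theta_{Ln}\to0&&\text{if }M\in\mathcal H.
\end{aligned} \tag{7.4}$$

Put $b=X_0(z_0)$ and $A=I+\epsilon B$, where $\epsilon>0$ is rational and $\epsilon\|B\|<\min\{\eta,1/(4s)\}$.

Suppose that the residual norms are nonincreasing up to step $n$. In (2.3) we then have $|\sigma_{n+1,n}-1|\le\epsilon\|B\|$, and $|\sigma_{n+1,i}|\le\epsilon\|B\|$ for $i<n$. The denominator thus lies in $[\frac34,\frac54]$, and $\|r^{(n+1)}\|\le\frac13\|r^{(n)}\|$. By induction the procedure converges without breakdown, and

$$(4\epsilon/5)^n\|v_n\|\le\|r^{(n)}\|\le(4\epsilon/3)^n\|v_n\|.$$

If $M\in\mathcal H$, then $|S_k|^{1/k}\to0$ by (7.4), and the convergence factor is zero by Theorem 4.1(b). Otherwise it is at least $\rho_0=\frac45\epsilon\,(0.33|\delta|)^{1/P}$. ∎

### Proof of Theorem 2.3

We use the same recurrence and right-hand sides. The polynomial $\chi$ of Lemma 5.1 is nonconstant, vanishes at zero, and does not depend on $\delta$. It therefore takes all sufficiently small values of at least one sign. Choose a small rational $\delta$ of the opposite sign. Then choose a rational $\sigma\ne0$ such that $A=\sigma I+B$ is nonsingular and

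$$-0.51\le\chi(-\sigma)/\delta\le-0.49.$$

By (7.2) and (7.4), $\theta_k+\chi(-\sigma)\ne0$ for all $k$. Hence the iterate exists at the beginning of every period. Let $R_k$ be its residual norm. By (2.4) and (5.1),

$$R_k=\frac1{|\phi_k(-\sigma)|},\qquad \frac{R_{k+1}}{R_k}=\left|\frac{\theta_k}{\theta_k+\chi(-\sigma)}\right|.$$

For $k\ge1$ this ratio is at most $0.36/0.13$. If $M\in\mathcal H$, it tends to zero along the multiples of $L$, and so $R_k\to0$.

If $M\notin\mathcal H$, the ratio is at least $0.33/0.18$ for $k\ge1$, and so $\phi_k(-\sigma)\to0$. The norms $\|t^4\|$ are bounded away from zero, being close to $10/29$ for $k\ge1$. By Lemma 5.1, $p_n(-\sigma)/S_k\to0$ uniformly over the indices $n$ of period $k$. On the other hand, $\|v_n\|/|S_k|\ge\min\{1,\|t^4\|\}$ by the formulas of Sec. 4. It follows from (2.4) that $\|r^{(n)}\|\to\infty$. ∎
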